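\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, enumerate, fullpage}
\usepackage{mdframed, xcolor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\beginProof{\par{\it Proof}. \ignorespaces}
\newcommand{\closeProof}{\hfill $\blacksquare$\par\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}

\title{When Passive Fills Call for More Sniping: \\ A Reversal Window in Child Order Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Execution algorithms usually cross the spread when too much of an order is outstanding, so a passive fill is a reason to hold back. We ask whether this rule survives the information leakage in Shen's child order placement model, where each aggressive lot lowers the Poisson rate of passive fills by $\eta$. We drop that model's linear-quadratic relaxation and work in continuous time, with whole lots, true half-spread costs, a delay cost $\gamma q^2$, no cap on the speed of market orders, and completion by a deadline $T$. Let order sizes and fill rates grow in proportion to $n=\eta/\gamma$, with $\eta T$ fixed. We solve the limiting problem in closed form. We then prove that a single inventory-threshold policy can come within $o(n)$ of the optimal cost, for all such orders, if and only if $\eta T\le 1$ or $\eta T\ge 2$. In the window $1<\eta T<2$ a smaller order can call for more market orders than a larger one, and every threshold policy loses a multiple of $n$ on some order. Without a deadline we solve the whole-lot model exactly for all parameters: every market order is sent at the start.
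\end{abstract}

\noindent The main symbols are collected below.
\begin{center}
\colorbox{blue!8}{
\begin{tabular}{|l|l|}\hline
\textbf{symbol} & \textbf{meaning} \\ \hline
$q,\ \lambda$ & outstanding lots, and Poisson rate of passive fills \\ \hline
$\eta,\ \gamma$ & leakage per aggressive lot, and delay penalty \\ \hline
$n=\eta/\gamma,\ \ \tau=\eta T$ & scale of the order, and rescaled deadline \\ \hline
$x=q/n,\ \ y=\lambda/(\eta n)$ & rescaled state \\ \hline
$z=x-y$ & the part of the state that sniping leaves unchanged while $y>0$ \\ \hline
$U_\tau,\ B_\tau$ & saving over an immediate sweep, and opening block, in the limit \\ \hline
\end{tabular}}
\end{center}

\section{Introduction to Feedback Reversal in Child Order Placement}

A child order placement (COP) algorithm has two ways to buy a lot. It can rest a limit order at the near touch and earn a half spread, or it can \emph{snipe} at the far touch and pay one. The customary way to combine them is a threshold rule, which snipes when the outstanding quantity is too large for the time left.

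Shen~\cite{shen} added a link between the two order types: each sniped lot leaks information and lowers the fill rate $\lambda$ of the trader's own limit orders by $\eta$. He relaxed the problem to a linear-quadratic regulator (LQR) and solved it. Over a last period of length $\Delta t$, with an infinite terminal penalty, his optimal snipe is
\begin{equation}\label{eq:shen}
 u_\ast=\frac{q-\lambda\Delta t}{1-\eta\Delta t}+\frac{\eta\Delta t}{2(1-\eta\Delta t)^2}.
\end{equation}
The coefficient of $q$ is negative when $\eta\Delta t>1$. Taken literally, the formula then tells a trader who has just been filled to snipe \emph{more}. We call this \emph{feedback reversal}. It is not discussed in~\cite{shen}, and it might be an artifact, since the LQR permits selling, overfilling and negative Poisson rates.

This paper asks whether reversal occurs in the unrelaxed problem, and for which deadlines. We use the continuous-time, whole-lot model of Section~\ref{sec:model}. For large orders there are three regimes.
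\begin{enumerate}[(A)]
\item If $\eta T\le1$, a threshold policy is asymptotically optimal.
\item If $1<\eta T<2$, none is. On an open set of orders, the opening snipe of the limiting problem is the first term of~\eqref{eq:shen} with $\Delta t=T$, including its negative slope.
\item If $\eta T\ge2$, a threshold policy is again asymptotically optimal. Formula~\eqref{eq:shen} gives no sign of this second transition.
\end{enumerate}

Limit and market orders have been combined by optimal stopping and impulse control in Cartea--Jaimungal~\cite{cj} and Guilbaud--Pham~\cite{gp}, by static optimization in Cont--Kukanov~\cite{ck}, and by quadratic control in Bulthuis et al.~\cite{bclw}. Bechler--Ludkovski~\cite{bl} model leakage through order flow imbalance. These works do not study Shen's link from market orders to the fill rate. The closest observation we know is in Barzykin et al.~\cite{bbnt}. In their limit-order model, numerical examples show the dependence of the optimal quote on inventory reversing near the deadline, because inventory is marked to an impacted price. Prices do not move in our model, so the mechanism is different. We know of no earlier solution of the unrelaxed problem, nor of a characterization of the deadlines at which threshold policies fail.

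Several of our tools are standard. Deterministic approximation of intensity control is used by Gallego--van Ryzin~\cite{gvr} and, for liquidation, by Bayraktar--Ludkovski~\cite{bayl}. Our first-order conditions for monotone controls are of the type in Bank--Riedel~\cite{br}. Schedules made of blocks and a continuous flow are familiar from Obizhaeva--Wang~\cite{ow}.

After setting up the model, we treat the case of no deadline (Theorem~\ref{thm:nodeadline}) and then the large-order limit (Theorem~\ref{thm:fluid}). The main result is Theorem~\ref{thm:main} in Section~\ref{sec:threshold}.

\section{Model Settings and Scope}\label{sec:model}

\subsection{From the LQR Back to Whole Lots}

We must buy $q_0$ lots by time $T$. The constants $\eta,\gamma>0$ and $\lambda_0\ge0$ are given. Let $M_t$ and $W_t$ count the snipes and the passive fills in $[0,t]$. The rules are as follows.
\begin{enumerate}[(i)]
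\item The state is $q_t=q_0-M_t-W_t\ge0$ and $\lambda_t=(\lambda_0-\eta M_t)^+$.
\item While $q_t>0$, a one-lot limit order rests at the near touch and is filled with intensity $\lambda_{t-}$.
\item A snipe buys one lot. Snipes may be sent at any time, and several may be sent at once. Sniping all outstanding lots is called a \emph{sweep}.
\item Whatever remains at $T$ is swept.
\end{enumerate}
A policy is any adapted, right-continuous choice of $M$. Its cost, in half spreads, is
\begin{equation}\label{eq:cost}
 C=\E\Big[(M_{T-}+q_{T-})-W_{T-}+\gamma\int_0^Tq_t^2\,dt\Big]
  =\E\Big[2(M_{T-}+q_{T-})+\gamma\int_0^Tq_t^2\,dt\Big]-q_0 .
\end{equation}
This is the continuous-time form of the stage cost $\gamma q^2+u-W$, which Shen writes down before replacing $u$ by $u^2$. Let $C^\ast(q_0,\lambda_0)$ be the infimum over all policies.

\begin{mdframed}[backgroundcolor=orange!20]
\noindent\textbf{Attention.} Here $a^+=\max(a,0)$, whereas in~\cite{shen} the superscript marks a right limit. We also depart from the action plan of~\cite{shen} in three ways: sniping is not limited to one lot per action time, $\gamma$ is constant, and completion is enforced.
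\end{mdframed}

\subsection{Threshold Policies and a Running Example}

A \emph{threshold policy} is given by a function $\bar q(t,\lambda)\in\{0,1,\ldots,\infty\}$. At each time $t<T$ it snipes as long as $q>\bar q(t,\lambda)$, updating $q$ and $\lambda$ after every lot. We allow any $\bar q$ for which this prescription defines a policy. The threshold may depend on $\eta,\gamma,T$. Like any feedback rule, it does not depend on the initial state.

Put $n=\eta/\gamma$ and $\tau=\eta T$, and fix $R\ge6$. The loss of the best threshold policy is
\begin{equation}\label{eq:gap}
 G_n(\tau)=\inf_{\bar q}\ \sup_{q_0\le Rn,\ \lambda_0\le R\eta n}\ \big[\,C^{\bar q}(q_0,\lambda_0)-C^\ast(q_0,\lambda_0)\,\big].
\end{equation}
We study it as $n\to\infty$. Constants in $O(\cdot)$ depend only on $\tau$ and $R$.

For a concrete case, measure time in minutes and take $\eta=0.5$, the illustrative value in~\cite{shen}. Let $T=3$, $\gamma=0.025$ and $\lambda_0=25$, so that $n=20$ and $\tau=3/2$. The limiting solution of Section~\ref{sec:fluid} opens as follows.
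\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
lots to buy & 70 & 75 & 77\\ \hline
lots sniped at time $0$ & 10 & 0 & 77\\ \hline
\end{tabular}
\end{center}
Passive fills can supply 75 lots in expectation, and each opening snipe forfeits $1.5$ of them. The first trader has five lots of spare capacity and spends it on reducing delay. The second has none to spend. For the third, waiting no longer pays.

\section{Exact Solution Without a Deadline}

Let $T=\infty$, $\ell=\lambda/\eta$ and $\kappa=2n$. The function $V=n(C^\ast+q)$ satisfies $V(0,\ell)=0$ and the Bellman equation
\begin{equation}\label{eq:bellman}
 V(q,\ell)=\min\Big\{\kappa+V\big(q-1,(\ell-1)^+\big),\ \ \frac{q^2}{\ell}+V(q-1,\ell)\Big\},
\end{equation}
where $q^2/0=\infty$. Indeed, waiting for a time $u$ and sniping if no fill has come gives the average of the two terms, with weights $e^{-\lambda u}$ and $1-e^{-\lambda u}$. An optimal plan is therefore a word of length $q$ in the letters $\sS$ (snipe) and $\sP$ (wait for a passive fill).

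\begin{lemma}\label{lem:word}
In an optimal word, $\sP$ is never followed by $\sS$.
\end{lemma}
\beginProof
Every suffix of an optimal word is optimal. If the claim fails, then some word $\sP\sS^k\sP^j$ with $k\ge1$ is optimal from a state $(q,\ell)$, where $q=j+k+1$.

If $j=0$, comparison with $\sS^q$ gives $q^2/\ell\le\kappa$. Then $i^2/\ell<\kappa$ for all $i<q$, so $\sP^q$ is strictly cheaper. Hence $j\ge1$, and $\mu=\ell-k$ is positive because the cost is finite.

Write $\Sigma_j=j(j+1)(2j+1)/6$. We compare the word with the one whose first two letters are swapped, the suffix $\sS\sP^j$ with $\sP^{j+1}$, and the suffix $\sP^j$ with $\sS^j$. This gives
\begin{equation}\label{eq:three}
 \frac{q^2}{\ell}\le\frac{(q-1)^2}{\ell-1},\qquad
 \kappa+\frac{\Sigma_j}{\mu}\le\frac{\Sigma_{j+1}}{\mu+1},\qquad
 \frac{\Sigma_j}{\mu}\le j\kappa .
\end{equation}
Eliminating $\kappa$ from the last two yields $\mu\ge (j+1)(2j+1)/(4j+5)>j/2$. The first yields $\mu+k\le q^2/(2q-1)\le(j+k+2)/2$. Together these force $k=1$. The first inequality now reads $(\mu+1)/\mu\ge(j+2)^2/(j+1)^2$.

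Finally, comparing the whole word with $\sS^{j+2}$ gives
\[
 \frac{(j+2)^2}{\mu+1}+\frac{\Sigma_j}{\mu}\le(j+1)\kappa\le(j+1)\Big(\frac{\Sigma_{j+1}}{\mu+1}-\frac{\Sigma_j}{\mu}\Big).
\]
Multiply by $6(\mu+1)(j+1)/(j+2)$ and use the bound on $(\mu+1)/\mu$. We obtain
\[
 6(j+1)(j+2)+j(2j+1)(j+2)^2\le(j+1)^3(2j+3).
\]
But the left side exceeds the right by $3j^2+11j+9$, a contradiction.
\closeProof

It remains only to choose the number $j$ of passive lots, which gives our first result.

\begin{mdframed}[backgroundcolor=orange!8]
\begin{theorem}\label{thm:nodeadline}
Let $T=\infty$. For all $\eta,\gamma>0$ and all initial states, it is optimal to snipe $q_0-j$ lots at time $0$ and none afterwards, where $j$ attains the maximum in
\[
 C^\ast=q_0-\max_j\Big\{2j-\frac{\gamma\, j(j+1)(2j+1)}{6\,(\lambda_0-\eta(q_0-j))}\Big\}.
\]
The maximum is over $j=0$, with value $0$, and those $1\le j\le q_0$ for which the denominator is positive. If sniping attains the minimum in~\eqref{eq:bellman} at $(q,\ell)$, then waiting does not attain it at $(q+1,\ell)$. In particular, a threshold policy is optimal.
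\end{theorem}
\end{mdframed}

Any reversal must therefore come from the deadline.

\section{The Large-Order Problem and Its Closed-Form Solution}\label{sec:fluid}

\subsection{Scaling and Approximation}

From now on time is measured in units of $1/\eta$, so that the deadline is $\tau$. Set $x=q_0/n$ and $y=\lambda_0/(\eta n)$.

A \emph{schedule} is a bounded, nondecreasing, right-continuous function $m:[0,\tau)\to[0,\infty)$. We identify it with the measure $dm$, whose atom $m_0$ is the \emph{opening block}. Values at the horizon always mean left limits. Define
\begin{equation}\label{eq:J}
\begin{gathered}
 y_t=(y-m_t)^+,\qquad x_t=x-m_t-\int_0^ty_u\,du,\\
 J_\tau(x,y;m)=m_\tau+x_\tau^++\frac12\int_0^\tau(x_t^+)^2\,dt .
\end{gathered}
\end{equation}
Let $v_\tau=\inf_mJ_\tau$ and $U_\tau=x-v_\tau$. The immediate sweep $m\equiv x$ costs $x$, so $U_\tau\ge0$, with equality if $x=0$ or $y=0$. We shall often use the identity
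\begin{equation}\label{eq:max}
 m_\tau+x_\tau^+=\max\Big(m_\tau,\ x-\int_0^\tau y_t\,dt\Big).
\end{equation}
Three properties follow from the definition.
\begin{enumerate}[(P1)]
\item $J_\tau$ is Lipschitz in $(x,y)\in[0,R]^2$, uniformly in $m$ and in bounded horizons. Hence so is $v_\tau$.
\item $U_\tau(\alpha x,y)\ge\alpha U_\tau(x,y)$ for $0<\alpha\le1$. Indeed, $J_\tau$ is nonincreasing in $y$, and $J_\tau(\alpha x,\alpha y;\alpha m)\le\alpha J_\tau(x,y;m)$.
\item $U_\tau(x-\delta,(y-\delta)^+)\le U_\tau(x,y)$ for $0\le\delta\le x$, since $\delta$ can be added to the opening block.
\end{enumerate}

\begin{lemma}\label{lem:approx}
For any policy, with $m=M/n$,
\[
 \Big|\frac{C+q_0}{2n}-\E J_\tau(x,y;m)\Big|\le(1+x\tau)\sqrt{\frac{y\tau}{n}} .
\]
Moreover, $C^\ast=q_0-2nU_\tau(x,y)+O(\sqrt n)$, uniformly for $x,y\le R$.
\end{lemma}
\beginProof
Let $W$ continue fictitiously after completion, with intensity $ny_{t-}$. Then $\xi_t=W_t/n-\int_0^ty_u\,du$ is a martingale with $\E\xi_t^2\le y\tau/n$, and $q_t/n=(x_t-\xi_t)^+$. By~\eqref{eq:cost}, $(C+q_0)/(2n)$ is the expectation of $J_\tau$ with $x_t^+$ replaced by $q_t/n$. These two quantities lie in $[0,x]$ and differ by at most $|\xi_t|$. This proves the inequality, and with it the lower bound on $C^\ast$.

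For the upper bound, take a nearly optimal schedule $m$. Replacing it by $\lfloor nm\rfloor/n$ raises $J_\tau$ by $O(1/n)$. Follow the rounded schedule until the order is complete. Omitting its later snipes leaves $q_t$ unchanged and can only lower the cost.
\closeProof

\subsection{Reduction to a Convex Problem}

The functional $J_\tau$ is not convex, because leakage stops once the rate reaches zero. Let $F_\theta(x,y;m)$ be the functional~\eqref{eq:J} with horizon $\theta$ and with $y_t=y-m_t$ left untruncated. We consider it for $x>0$ and all real $y$. It is convex in $(x,y,m)$. Put $\Phi_\theta=x-\inf_mF_\theta$.

Given a schedule, call $\pi\in[0,1]$ \emph{admissible} if $\pi=1$ when $x_\theta>0$, and $\pi=0$ when $x_\theta<0$. Define
\begin{equation}\label{eq:D}
 p_t=\pi+\int_t^\theta x_u^+\,du,\qquad D_t=1-p_t+\int_t^\theta p_u\,du .
\end{equation}
A unit snipe at time $t$ changes $x_u$ by $-1+(u-t)$ for $u\ge t$, and $D_t$ is its marginal cost. More precisely, apply $a^+\ge x_\theta^++\pi(a-x_\theta)$ to the terminal term, and
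\[
 \tfrac12(a^+)^2\ge\tfrac12(b^+)^2+b^+(a-b)+\tfrac12(a^+-b^+)^2
\]
to the integrand. By Fubini's theorem, any other state and schedule satisfy
\begin{equation}\label{eq:tangent}
\begin{split}
 F_\theta(x',y';m')-F_\theta(x,y;m)\ \ge\ &p_0(x'-x)-(y'-y)\int_0^\theta p_t\,dt\\
 &+\int D\,d(m'-m)+\frac12\int_0^\theta\big((x'_t)^+-x_t^+\big)^2dt .
\end{split}
\end{equation}

\begin{lemma}\label{lem:kkt}
$F_\theta$ has a unique minimizer. A schedule is the minimizer if and only if, for some admissible $\pi$,
\begin{equation}\label{eq:kkt}
 D\ge0\ \text{ on }[0,\theta),\qquad D=0\ \text{ on the support of }dm .
\end{equation}
The minimizer is continuous on $(0,\theta)$, and $x_t\ge1$ on the support of $dm$. Let $t_\ast$ be its first time with $x_t\le0$, or $\theta$ if there is none. Then
\begin{equation}\label{eq:saving}
 \Phi_\theta=\int_0^{t_\ast}\psi_t\,dt,\qquad\text{where}\quad\psi_t=y_t-\tfrac12x_t^2 .
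\end{equation}
\end{lemma}
\beginProof
Since $F_\theta\ge m_\theta$, a minimizing sequence is bounded. By Helly's theorem a subsequence converges almost everywhere. By~\eqref{eq:max}, $F_\theta$ is lower semicontinuous along it, so a minimizer exists.

Condition~\eqref{eq:kkt} is sufficient by~\eqref{eq:tangent}. Conversely, at a minimizer the derivative in the direction $m'-m$ is $\max_\pi\int D\,d(m'-m)\ge0$, with the maximum taken over the compact interval of admissible $\pi$. The integral is affine in $\pi$ and in $m'$. By the minimax theorem, a single $\pi$ works for all $m'$. Taking $m'=0$, and $m'=m$ plus a point mass, gives~\eqref{eq:kkt}.

Let $t$ be in the support. Then $D_t=0$, so $p_t\ge1$. The right derivative of $D$ at $t$ is $x_t^+-p_t$ and must be nonnegative, so $x_t\ge p_t\ge1$. If $t>0$, the left derivative $x_{t-}-p_t$ must be nonpositive. Thus $x_{t-}\le x_t$, and there is no atom at $t$.

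If $t_\ast<\theta$, then $t_\ast$ lies outside the support, so $x_{t_\ast}=0$ and $y_{t_\ast}>0$. There is no later support point, since the inventory would be negative at the first one. Formula~\eqref{eq:saving} now follows from~\eqref{eq:J}, whether or not $t_\ast<\theta$.

By~\eqref{eq:tangent}, two minimizers have the same $x_t^+$, and hence the same $t_\ast$. Before $t_\ast$ they have the same $m_t-\int_0^tm_u\,du$, so they agree by Gronwall's inequality. Neither snipes from $t_\ast$ on.
\closeProof

The next lemma shows that the only effect of the truncation is to offer the immediate sweep as an alternative.

\begin{lemma}\label{lem:reduce}
For $x,y>0$ we have $U_\tau=\Phi_\tau^+$. If $U_\tau>0$, then $J_\tau$ and $F_\tau$ have the same unique minimizer. Along it, $\inf_t y_t>0$ and $d\psi_t\ge x_ty_t\,dt$ on $(0,t_\ast)$.
\end{lemma}
\beginProof
Suppose $\Phi_\theta>0$ for some $\theta\le\tau$, and consider the minimizer of $F_\theta$. On $(0,t_\ast)$, Lemma~\ref{lem:kkt} gives
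\[
 d\psi_t=(x_t-1)\,dm_t+x_ty_t\,dt\ \ge\ x_ty_t\,dt .
\]
So $\psi$ is nondecreasing as long as $y_t\ge0$. By~\eqref{eq:saving}, $\psi_{t_1}>0$ for some $t_1<t_\ast$. Since $y_t\ge\psi_t$, continuity shows that $y_t$ never falls below $\psi_{t_1}$. Thus the truncation is inactive, and $\psi_{t_\ast-}>0$. The case $\theta=\tau$ gives $U_\tau\ge\Phi_\tau^+$.

If $\theta<\tau$, continue this schedule without further snipes. Then $\psi$ stays positive until completion, and therefore
\begin{equation}\label{eq:extend}
 \Phi_\tau\ge\Phi_\theta,\qquad\text{with strict inequality if }x_{\theta-}>0 .
\end{equation}

Now take any schedule $m$ on $[0,\tau)$. Let $\theta$ be the first time with $m_t\ge y$, or $\tau$ if there is none. The two dynamics agree before $\theta$, and in~\eqref{eq:J} there are no fills after $\theta$. By~\eqref{eq:max},
\[
 J_\tau(m)\ge F_\theta(m)\ge x-\Phi_\theta\ge x-\Phi_\tau^+,
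\]
where $F_0=x$. This proves $U_\tau=\Phi_\tau^+$.

Finally, let $U_\tau>0$ and let $m$ minimize $J_\tau$. All three inequalities are then equalities, so $m$ minimizes $F_\theta$ and $\Phi_\theta>0$. If $\theta<\tau$, then $x_{\theta-}\le0$ by~\eqref{eq:extend}, and $m_{\theta-}<y\le m_\tau$. This makes the first inequality strict. Hence $\theta=\tau$.
\closeProof

\subsection{The Critical Curve}\label{sec:curve}

Call a state \emph{critical} for the horizon $\tau$ if its minimizer of $F_\tau$ has $m_0=0$ and satisfies~\eqref{eq:kkt} with $D_0=0$. Let $(x,y)$ be critical, and put $z=x-y$. Three facts follow.
\begin{enumerate}[(C1)]
\item From $(x+\delta,y+\delta)$ with $\delta>0$, the minimizer is a block $\delta$ followed by the same path, since~\eqref{eq:kkt} still holds. So each line $x-y=z$ contains at most one critical state.
\item From a lower state on that line, the minimizer has no opening block. Otherwise the state after the block would be a second critical one.
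\item For every state $(x',y')$, with $z'=x'-y'$, inequality~\eqref{eq:tangent} gives
\[
 \Phi_\tau(x',y')\le\Phi_\tau(x,y)-(p_0-1)(z'-z),\qquad p_0-1=\int_0^\tau p_t\,dt>0 .
\]
\end{enumerate}

We now construct critical states by working backwards. Consider a final stretch of length $s$ with no snipes, which we call a \emph{passive tail}. It has a constant rate $y$, and it ends either at completion or at the deadline, with a remainder $r\ge0$. When a time $\sigma$ is left in the tail, the inventory is $r+y\sigma$, and~\eqref{eq:D} becomes
\begin{equation}\label{eq:cubic}
 D(\sigma)=1-\pi+(\pi-r)\sigma+\tfrac12(r-y)\sigma^2+\tfrac16y\sigma^3 .
\end{equation}
Write $\rho(s)=6-4s+s^2$. There are five families.

\paragraph{(a) Passive, finishing early.} For $0<s\le\min(\tau,2)$, take $m\equiv0$, $r=\pi=0$, and
\[
 y=\frac{6}{s^2(3-s)},\qquad x=sy,\qquad \Phi_\tau=x\,\frac{2-s}{3-s}.
\]
Here $D(\sigma)=1-y\sigma^2(3-\sigma)/6$ decreases to $D(s)=0$, and $D=1$ after completion. So~\eqref{eq:kkt} holds. As $s$ increases, $y$ decreases. Also $z$ increases from $-\infty$, because $dz/ds$ has the sign of $2s^2-6s+6>0$.

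\paragraph{(b) Passive, finishing at the deadline ($\tau<2$).} Let $\bar\pi=1$ if $\tau\le3/2$, and $\bar\pi=(2-\tau)/(\tau-1)$ otherwise. For $0\le\pi\le\bar\pi$, take $m\equiv0$, $s=\tau$, $r=0$, and
\[
 y=\frac{6\,(1+\pi(\tau-1))}{\tau^2(3-\tau)},\qquad x=\tau y,\qquad
 \Phi_\tau=x\Big(1-\frac{\tau^2y}{6}\Big).
\]
Then $D(0)\ge0$, $D(\tau)=0$, and
\[
 \tau(3-\tau)D'(\tau)=\pi(2\tau^2-6\tau+6)-3(2-\tau).
\]
The right side increases with $\pi$. At $\bar\pi$ it equals $\tau(2\tau-3)$ in the first case and $\bar\pi(2\tau-3)(\tau-3)$ in the second. So $D'(\tau)\le0$. Since $D''=y(\sigma-1)$, convexity gives $D\ge0$ on $[1,\tau]$ when $\tau>1$, and concavity then gives $D\ge0$ on $[0,\min(1,\tau)]$.

On this piece $z=(\tau-1)y$. It increases strictly with $\pi$, unless $\tau=1$, when the piece is a single point. Also $\Phi_\tau>0$ for $\pi<\bar\pi$.

\paragraph{(c) Passive, with a closing sweep ($\tau<3/2$).} Take $m\equiv0$, $s=\tau$ and $\pi=1$. Let $y$ decrease from $6/(\tau(3-\tau))$ to $6/\rho(\tau)$, and put
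\[
 r=\frac{6-\tau(3-\tau)y}{3(2-\tau)}\ge0,\qquad x=r+\tau y,\qquad z=\frac{6-(2\tau^2-6\tau+6)y}{3(2-\tau)} .
\]
The convex quadratic $D(\sigma)/\sigma$ vanishes at $\tau$, where its slope is $(6-y\rho(\tau))/(6(2-\tau))\le0$. Hence $D\ge0$. Along this piece $z$ increases, and at its end $D(\tau)=D'(\tau)=0$.

\paragraph{(d) An exponential arc, then a passive tail ($\tau<3/2$).} Let $s$ decrease from $\tau$ to $0$. As the tail, use the end point of (c) for the horizon $s$. It has rate $6/\rho(s)$ and remainder $r=(6-4s)/\rho(s)$. At its start, $D_t=0$ and $p_t=x_t$. Before it, for $\sigma=\tau-t\in[s,\tau]$, put
\begin{equation}\label{eq:arc}
 x_t=2ae^{\sigma},\quad y_t=ae^\sigma+be^{-\sigma},\qquad
 a=\frac{(3+s)e^{-s}}{\rho(s)},\quad b=\frac{(3-s)e^{s}}{\rho(s)} .
\end{equation}
This arc joins the tail continuously. It solves the dynamics with sniping speed $\dot m_t=x_t-y_t=ae^\sigma-be^{-\sigma}\ge0$. Since $\dot x_t=-x_t=\dot p_t$, we have $p_t=x_t$ and $D_t=0$ on the whole arc. So~\eqref{eq:kkt} holds.

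The critical state is~\eqref{eq:arc} at $\sigma=\tau$. Differentiation gives
\begin{equation}\label{eq:ab}
 \frac{da}{ds}=-\frac{s^3e^{-s}}{\rho^2},\qquad \frac{db}{ds}=\frac{(2-s)(12-6s+s^2)e^{s}}{\rho^2}.
\end{equation}
Hence $z=ae^\tau-be^{-\tau}$ increases as $s$ decreases.

\paragraph{(e) An exponential arc up to the deadline ($\tau<3/2$).} Use the same arc on all of $[0,\tau]$, with $a=1/2$ and with $b$ decreasing from $1/2$ to $0$. Now $r=\pi=1$ and $D\equiv0$. Along this piece $z$ increases and $y$ decreases. At $b=0$ we have $\Phi_\tau=\frac12\int_0^\tau(e^\sigma-e^{2\sigma})\,d\sigma<0$.

\medskip
Consecutive pieces share their end points. They form a continuous curve of critical states, along which $z$ increases strictly. The saving $\Phi_\tau$ is continuous along the curve and is positive at first. By (C3) it is strictly decreasing. It ends at zero if $\tau\ge3/2$, and below zero otherwise. So it vanishes at exactly one value $z^\ast(\tau)$. For example,
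\[
 z^\ast(\tau)=\frac{6(\tau-1)}{\tau^2}\quad\text{for }\tfrac32\le\tau\le2,\qquad z^\ast(\tau)=\frac32\quad\text{for }\tau\ge2 .
\]
Let $\Gamma_\tau$ be the part of the curve with $z<z^\ast(\tau)$. We write it as a graph $y=g_\tau(z)$.

\subsection{Optimal Schedules and the Opening Block}

By (C3) and Lemma~\ref{lem:reduce}, $U_\tau=0$ whenever $z\ge z^\ast(\tau)$. States on or above $\Gamma_\tau$ are settled by (C1).

Consider a state below $\Gamma_\tau$ with $U_\tau>0$. By (C2) there is no opening block. If $dm\ne0$, let $t$ be the first point of its support. Restricting~\eqref{eq:kkt} to $[t,\tau)$ shows that $(x_t,y_t)$ is critical for the horizon $\tau-t$. Its saving $\int_t^{t_\ast}\psi$ is positive, because $\psi$ is nondecreasing with positive total integral. So it lies on $\Gamma_{\tau-t}$, and by uniqueness the rest of the path is one of (a)--(e).

\begin{lemma}\label{lem:long}
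If $\tau\ge3/2$ and $U_\tau>0$, the optimal schedule does not snipe in $(0,\tau)$.
\end{lemma}
\beginProof
Otherwise the path ends as in (d) or (e), with $t_\ast=\tau$, a remainder $r$ and a final rate $w$. At time $t=\tau-\sigma$ we have $y_t\ge w$ and $x_t\ge r+w\sigma$. Integrating $d\psi_t\ge x_ty_t\,dt$ back from the deadline gives $\psi_t\le w-\frac12(r+w\sigma)^2$. By~\eqref{eq:saving},
\[
 \frac{2U_\tau}{\tau}\le2w-r^2-rw\tau-\tfrac13w^2\tau^2\le2w-r^2-\tfrac32rw-\tfrac34w^2 .
\]
In case (d) the last expression is $-(3-2s)(15-2s)/\rho(s)^2$ with $s<3/2$. In case (e) it is $-1+\frac12w-\frac34w^2$. Both are negative, a contradiction.
\closeProof

For $x,y\ge0$, define the opening block by
\begin{equation}\label{eq:B}
 B_\tau(x,y)=\begin{cases}x,&\text{if }U_\tau(x,y)=0,\\[2pt] \big(y-g_\tau(x-y)\big)^+,&\text{if }U_\tau(x,y)>0.\end{cases}
\end{equation}
Always $B_\tau\le x$. By (P2), if $U_\tau(x,y)=0$ for some $x>0$, the same holds for all larger $x$. Hence $B_\tau$ is nondecreasing in $x$ whenever $g_\tau$ is nonincreasing. There are three cases.
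\begin{itemize}
\item If $\tau\ge2$, the curve consists of (a) alone, so $g_\tau$ decreases.
\item If $\tau\le1$, then $g_\tau$ is nonincreasing on (a), (b), (c) and (e). On (d), Eqn.~\eqref{eq:ab} and the bound $se^{1-s}\le1$ give
\[
 \rho^2e^{\tau-s}\,\frac{dy}{ds}=(2-s)(12-6s+s^2)-s^3e^{2(\tau-s)}\ge7-1>0 .
\]
Since $dz/ds<0$, the function $g_\tau$ decreases there too.
\item If $1<\tau<2$, then $g_\tau(z)=z/(\tau-1)$ on (b), which is increasing.
\end{itemize}
We collect these findings.

\begin{mdframed}[backgroundcolor=orange!8]
\begin{theorem}\label{thm:fluid}
Consider the large-order problem~\eqref{eq:J}, with $x,y,\tau>0$ and $z=x-y$.
\begin{enumerate}[(i)]
\item If $z\ge z^\ast(\tau)$, then $U_\tau=0$ and the immediate sweep is optimal.
\item If $z<z^\ast(\tau)$ and $y\ge g_\tau(z)$, then $U_\tau>0$. The unique optimal schedule snipes $y-g_\tau(z)$ at once, and then follows the corresponding path among (a)--(e).
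\item If $z<z^\ast(\tau)$ and $y<g_\tau(z)$, then either $U_\tau=0$ and the immediate sweep is optimal, or the optimal schedule is unique. In the latter case it never snipes before the deadline, or it waits until the state lies on $\Gamma_{\tau-t}$ and then follows the corresponding path.
\item The block $B_\tau(x,y)$ is nondecreasing in $x$ for every $y$ if and only if $\tau\notin(1,2)$. For $1<\tau<2$, if $z$ is interior to piece (b) and $x\le\tau y$, then
\[
 B_\tau(x,y)=\frac{\tau y-x}{\tau-1},\qquad\text{that is,}\qquad nB_\tau=\frac{q_0-\lambda_0T}{1-\eta T}.
\]
\end{enumerate}
\end{theorem}
\end{mdframed}

\section{The Cost of Threshold Policies}\label{sec:threshold}

We return to the stochastic whole-lot model and estimate the loss $G_n(\tau)$ of Eqn.~\eqref{eq:gap}.

\subsection{Outside the Window}

Suppose the time left is $\sigma\notin(1,2)$. A \emph{review} snipes one lot at a time, as long as $B_\sigma(q/n,\lambda/(\eta n))>0$. By Theorem~\ref{thm:fluid}(iv), this condition has the form $q>\bar q$. So a policy that acts only through reviews at fixed times is a threshold policy, with $\bar q=\infty$ at all other times.

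A review changes $U_\sigma$ by only $O(1/n)$. Indeed, a snipe leaves $U_\sigma$ unchanged if $U_\sigma=0$, by (P3). It also does so if $U_\sigma>0$ and $B_\sigma\ge1/n$, by Theorem~\ref{thm:fluid}(ii). Any other snipe leads to a state with $B_\sigma=0$ or $U_\sigma=0$. There is thus at most one such snipe, and (P1) bounds its effect. Consequently, if a review uses $k$ snipes to move the rescaled state from $X$ to $X'$, then
\begin{equation}\label{eq:review}
 \frac kn+v_\sigma(X')\le v_\sigma(X)+O(1/n),\qquad B_\sigma(X')=0 .
\end{equation}

\begin{lemma}\label{lem:upper}
$G_n(\tau)=O(n^{1/2})$ if $\tau\ge2$, and $G_n(\tau)=O(n^{2/3})$ if $\tau\le1$.
\end{lemma}
\beginProof
For $\tau\ge2$, review only at time $0$. By Lemma~\ref{lem:long}, the schedule $m\equiv0$ is optimal from $X'$. The claim follows from~\eqref{eq:review} and Lemma~\ref{lem:approx}.

For $\tau\le1$, let $K=\lceil n^{1/3}\rceil$ and $h=\tau/K$. Review at the times $0,h,\ldots,(K-1)h$. Consider the state $X'=(x,y)$ just after a review, with $x>0$ and with time $\sigma$ left. Its optimal schedule has no opening block, and it snipes only on an arc, at speed $x_t-y_t\le R$. So $m_h\le Rh$.

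Postpone these snipes to time $h$, or to the closing sweep if $\sigma=h$. This raises $x_t$ by at most $Rh$ for $t<h$. It raises neither $x_t$ for $t\ge h$ nor the terminal term~\eqref{eq:max}. Hence, with $v_0(x,y)=x$,
\[
 \frac12\int_0^h\big((x-yt)^+\big)^2dt+v_{\sigma-h}\big((x-yh)^+,y\big)\le v_\sigma(x,y)+R^2h^2 .
\]
The inequality is trivial if $x=0$. Until the next review, the actual rescaled inventory differs from $(x-yt)^+$ by at most $\sqrt{Rh/n}$ in conditional mean absolute value. By (P1), substituting it on the left costs $O(\sqrt{h/n})$ in expectation.

Add these inequalities to~\eqref{eq:review}, take expectations, and sum over the $K$ periods. The values telescope, leaving
\[
 \frac{C+q_0}{2n}\le v_\tau+K\cdot O\Big(\frac1n+h^2+\sqrt{\frac hn}\Big)=v_\tau+O(n^{-1/3}),
\]
where $v_\tau$ is evaluated at the initial state. Lemma~\ref{lem:approx} completes the proof.
\closeProof

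\subsection{Inside the Window}

\begin{lemma}\label{lem:lower}
If $1<\tau<2$, then $\liminf_{n\to\infty}G_n(\tau)/n>0$.
\end{lemma}
\beginProof
Choose two interior points of piece (b), with rates $y-\delta<y$. Put
\[
 x''=\tau y,\qquad x'=\tau y-(\tau-1)\delta<x''.
\]
The saving at $(x'',y)$ is positive, so $\tau^2y<6$. Hence $x',x'',y<6\le R$. By Theorem~\ref{thm:fluid}, the unique optimal schedule is $m\equiv\delta$ from $(x',y)$ and $m\equiv0$ from $(x'',y)$.

Consider two independent traders, with $q_0'=\lfloor nx'\rfloor$ and $q_0''=\lfloor nx''\rfloor$ lots and the same rate $\lambda_0=\eta ny$. Suppose that, along some sequence $n\to\infty$, there are threshold policies losing $o(n)$ for both. By Lemma~\ref{lem:approx} and (P1), each trader's nonnegative gap $J_\tau-v_\tau$, evaluated at $(x',y)$ or $(x'',y)$, tends to zero in mean.

Any deterministic sequence of schedules whose gap tends to zero converges on $(0,\tau)$ to the optimal one. This follows from Helly's theorem, lower semicontinuity and uniqueness. So for each fixed $\eps\in(0,\tau)$,
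\begin{equation}\label{eq:limits}
 M'_\eps/n\to\delta\qquad\text{and}\qquad M''_\eps/n\to0\qquad\text{in probability.}
\end{equation}

Choose $\eps$ with $\eps y<x''-x'$. Fills arrive with intensity at most $ny$, so the event $W''_\eps\le q_0''-q_0'$ has probability tending to one. We claim that $M'_\eps\le M''_\eps$ on this event, which contradicts~\eqref{eq:limits}.

If the claim fails, let $t\le\eps$ be the first time with $M'_t>M''_t$, and put $k=M''_t$. The first trader sends snipe number $k+1$ at time $t$. Her rate is then $\lambda=(\lambda_0-\eta k)^+$, and her inventory is at most $q_0'-k$. Hence $q_0'-k>\bar q(t,\lambda)$. The second trader stops sniping at time $t$ with the same rate $\lambda$, and with inventory
\[
 q_0''-k-W''_t\ \ge\ q_0'-k\ >\ \bar q(t,\lambda).
\]
The threshold policy does not allow her to stop there.
\closeProof

In the other direction, the immediate sweep is a threshold policy and loses at most $2q_0$. So $G_n(\tau)\le2Rn$ for every $\tau$.

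Lemma~\ref{lem:lower} also has a consequence for the exactly optimal rule. In the absence of a fill, the time of the next snipe minimizes a function on the compact interval up to the deadline. By induction on $q$, this function and the value function are continuous in time. Choosing the earliest minimizer gives an optimal feedback rule, which snipes whenever an immediate snipe attains the value. Suppose that, for every $(t,\lambda)$, the set of such $q$ were closed upwards. This rule would then be a threshold policy, and $G_n(\tau)$ would vanish. This completes the proof of the main result.

\begin{mdframed}[backgroundcolor=orange!8]
\begin{theorem}\label{thm:main}
In the whole-lot model of Section~\ref{sec:model}, fix $\tau=\eta T>0$ and $R\ge6$, and let $n=\eta/\gamma\to\infty$. The worst-case loss of the best threshold policy, over all orders with $q_0\le Rn$ and $\lambda_0\le R\eta n$, satisfies
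\[
 G_n(\tau)=\begin{cases}O(n^{2/3}),&0<\eta T\le1,\\[2pt] \Theta(n),&1<\eta T<2,\\[2pt] O(n^{1/2}),&\eta T\ge2.\end{cases}
\]
If $1<\eta T<2$ and $n$ is large enough, there are $t<T$, $q\ge1$ and $\lambda$ such that an immediate snipe is optimal at $(t,q,\lambda)$ and strictly suboptimal at $(t,q+1,\lambda)$. From the latter state, a passive fill triggers a snipe.
\end{theorem}
\end{mdframed}

\section{Conclusion and Limitations}

\begin{enumerate}[(1)]
\item Each end of the window has an explanation. Above $\eta T=1$, an opening snipe forfeits more than one expected fill, so it uses up spare passive capacity. Reversal occurs when the trader snipes until that capacity is exhausted, as on piece (b). By piece (a), however, an optimal partial block is never followed by a passive wait of $2/\eta$ or more in the limit, because a sweep is then at least as cheap. So for $\eta T\ge2$ the deadline no longer limits the block.

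\item The lower bound concerns one feedback rule serving two order sizes. For a single order known in advance, a deterministic schedule tailored to it loses only $O(\sqrt n)$, by the proof of Lemma~\ref{lem:approx}.

\item With a finite deadline, the positive results are asymptotic. We have not determined whether a threshold policy is exactly optimal for every $n$ when $\eta T\le1$, and we do not claim that the exponents $2/3$ and $1/2$ are sharp. For $\eta T\ge2$ and large $n$, reversal states do exist later in the horizon, when the time left enters the window. Theorem~\ref{thm:main} shows that ignoring them costs $O(\sqrt n)$.

\item The constants $1$ and $2$ belong to the model studied here, with permanent linear leakage, quadratic delay cost, a fixed spread and unlimited sniping speed. Recovery of the fill rate, or finite depth at the far touch, would need a separate analysis.
\end{enumerate}

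\end{document}
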